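# On the Complexity of Bounded Verification of Belief Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Lakemeyer showed that verifying belief programs against step-bounded temporal properties is decidable. In this paper, we show that the problem is co-2NEXPTIME-complete when the input uses rational data, first-order real arithmetic, and a step bound in binary. The lower bound exploits their requirement that a policy depend only on the agent's knowledge base.

We also find the exact threshold at which this hardness sets in. Consider finite-domain programs whose agent has the correct action theory, can tell the step count and program position from its knowledge base, and gives the true initial state prior probability at least $\mu$. For fixed rationals $0\le a\le b<1$, we ask whether the least probability of reaching a belief condition within the bound is at most $a$ or exceeds $b$. This problem is EXPSPACE-complete if $b-a\ge(1-\mu)/\mu$, and co-2NEXPTIME-complete otherwise. Each lower bound holds for a fixed program with one fluent.

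## 1 Introduction

Belief programs (Belle and Levesque 2015) carry the GOLOG style of agent programming (Levesque et al. 1997) over to uncertain environments. Their actions and sensors are noisy, and their tests ask about the agent's degrees of belief. Liu and Lakemeyer (2022) studied their verification against PCTL-like properties. They proved it undecidable in general and decidable for step-bounded properties, without giving a complexity bound for the latter.

Two features of their semantics matter here. The probability of an execution is computed in the actual world. Non-determinism, however, is resolved by a *proper* policy, which sees only the agent's knowledge base (KB).

For an illustration, consider a robot tending a coffee machine. The valve of the machine is closed, but the robot considers open and closed equally likely. It runs the program in Table 1, where *flicker* turns a lamp on with probability $1/2$ and *toggle* reverses the valve. Both sensors are exact. Every physical action also increments a counter, and the robot knows all these effects.

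| Line | Instruction |
|---|---|
| 1 | *flicker*; |
| 2 | *senseLamp*; |
| 3 | **if** $\boldsymbol B(\mathit{lampOn})=1$ **then** *toggle* **else** *idle* **endIf**; |
| 4 | *lampOff*; |
| 5 | (*toggle* $\mid$ *idle*); |
| 6 | *senseValve* |

*Table 1: A belief program for the robot.*

Does the probability that the robot becomes certain of an open valve within six steps exceed $0.4$? After line 4, the valve is open in half of the executions, yet the KB is the same in all of them. Every proper policy therefore gives probability $1/2$, and the property holds. A robot that remembered line 3 could bring the probability down to $0$. So the uncertainty of a correct Bayesian agent can serve as memory that the agent writes to but cannot read.

In this paper, we determine the cost of this effect. For rational input data and a binary step bound, bounded verification is co-2NEXPTIME-complete, and it is hard already for one fixed finite program.

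One might hope that the difficulty fades when the agent is nearly right and an approximate answer suffices. We settle this for finite programs with a correct action theory whose KB determines the step count and the program position. If the true initial state has prior probability at least $\mu$, the decisive quantity is
$$\theta=\frac{1-\mu}{\mu},$$
the bound on the agent's prior odds against the truth. Distinguishing probabilities across a gap of width at least $\theta$ is EXPSPACE-complete. Across any narrower gap it is co-2NEXPTIME-complete. In particular, exact verification has the full complexity for every $\mu<1$.

We proceed as follows. Sections 2 and 3 recall the formalism and define the problems. Section 4 proves hardness, and Section 5 gives the upper bounds and the easier case. Sections 6 and 7 discuss related work and conclude.

## 2 Logical Foundation

### 2.1 Action Theories and Progression

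We need only the following description of the framework of Liu and Lakemeyer (2022).

There are finitely many nullary, number-valued *fluents*. A *state* $u$ gives each of them a value. There are finitely many *primitive programs* $\varrho$, each with a finite list of *outcomes*. The outcome of a *stochastic action* is hidden from the agent. The outcome of a *sensing action* is observed and leaves the state unchanged. A *history* is a sequence of outcomes.

A *basic action theory* (BAT) has two parts.

- Its successor state axioms (SSAs) define, by first-order formulas, the state that follows each outcome.
- Its likelihood axiom gives the probability of each outcome in each state, by a finite case distinction with first-order conditions.

The actual world follows a BAT $\Sigma$ and starts in a state satisfying a formula $\Sigma_0$. The agent believes a BAT $\Sigma'$ and has a finitely supported prior $f$.

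Since $\Sigma'$ never changes, we identify a KB with its belief distribution. Progression (Liu and Feng 2021) multiplies this distribution by the transition kernel of a stochastic action, or conditions it on a sensing result, in both cases according to $\Sigma'$. A result believed impossible produces the inconsistent KB, in which every belief atom holds.

The atom $\boldsymbol B(\alpha:r)$ says that $\alpha$ has probability $r$ in the KB. We write $\boldsymbol B(\alpha)$ for that probability. A formula is *subjective* if fluents occur only inside $\boldsymbol B$.

**Input conventions.** Formulas are built from $+,\times,<,=$, Boolean connectives, and quantifiers over numbers. Tests and properties may also use $\boldsymbol B$, with nesting and quantifying-in. There are no summation terms. All numerals, likelihood values, and points and weights of $f$ are explicitly given rationals. Numbers, including step bounds, are written in binary. The number sort is a real closed field, so we may reason over the reals.

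### 2.2 Results We Use

**(PCP)** Every language in NEXPTIME has a probabilistic polynomial-time verifier that reads a constant number of bits of a proof, non-adaptively. For members, some proof is always accepted. For non-members, every proof is rejected with probability at least $1/2$. This is the scaled-up PCP theorem (Babai, Fortnow, and Lund 1991; Arora et al. 1998; see Arora and Barak 2009, Chapter 11).

**(IP)** Every language in PSPACE has a polynomial-time public-coin interactive proof with perfect completeness and arbitrarily small constant soundness error (Shamir 1992).

**(QE)** Measure formulas of real arithmetic with polynomials expanded and exponents in unary. Given a formula of size $S\ge2$ with $v$ variables and one quantifier block, an equivalent quantifier-free formula can be computed in time $S^{\mathrm{poly}(v)}$. The same time suffices to list the sign vectors realized by polynomials of total size $S$ in $v$ variables (Basu, Pollack, and Roy 2006, Chapters 13–14).

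## 3 The Verification Framework

### 3.1 Belief Programs

A belief program $\mathcal P$ consists of $\Sigma_0,\Sigma,\Sigma',f$ and an expression
$$\delta::=\varrho\ \big|\ \alpha?\ \big|\ (\delta;\delta)\ \big|\ (\delta\mid\delta)\ \big|\ \delta^*,$$
where tests $\alpha$ are subjective. A *configuration* is a history together with the remaining program. A step executes one primitive program, and tests take no step. Termination and failure are dummy actions that set a flag and leave no further choice. We do not count these flags as fluents. As is needed for transition probabilities to sum to one, the chosen primitive program is assumed to determine the remaining program.

Fix an initial state $u$ and a horizon $k$. A *policy* selects an executable primitive program at each configuration whose history has length less than $k$ and positive likelihood from $u$. It is *proper* if it makes the same selection at configurations with the same KB. It is a *recall policy* if its selection depends only on the primitive programs executed and the sensing results received so far. Every proper policy is a recall policy. We write $\Pr_u^\sigma$ for the probability under $\Sigma$ and the policy $\sigma$.

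**Definition 1.** A belief program is

1. *finite* if its fluents range over explicitly listed finite sets of integers, the formulas defining initial states, successor states and likelihood cases are quantifier-free, and its tests are Boolean combinations of polynomial inequalities in terms $\boldsymbol B(\phi)$, with $\phi$ a quantifier-free fluent formula;
2. *$\mu$-correct*, for a rational $0<\mu\le1$, if $\Sigma=\Sigma'$, $\Sigma_0$ is satisfiable, and $f(u)\ge\mu$ for every state $u$ satisfying $\Sigma_0$;
3. *clocked* if, on histories that the agent considers possible and that contain no dummy action, the KB determines the number of steps taken and the remaining program.

Belief conditions in properties of finite programs have the same form as their tests.

For a clocked program, it makes no difference whether policies may see the step count and the remaining program in addition to the KB. Our lower bounds therefore do not come from hiding either of these.

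### 3.2 Temporal Properties of Programs

A *bounded property* is a subjective formula $\beta$, or has the form $\mathbf P_I[\mathbf X\beta]$ or $\mathbf P_I[\beta'\,\mathbf U^{\le k}\beta]$, where $I$ is an interval with rational endpoints. A program satisfies $\mathbf P_I[\Psi]$ if $\Pr_u^\sigma(\Psi)\in I$ for every $u\models\Sigma_0$ and every proper $\sigma$. *Bounded verification* is the problem of deciding whether a program satisfies a bounded property.

Write $\mathbf F^{\le k}\beta$ for "$\beta$ holds within $k$ steps", and put
$$V=\min_{u\models\Sigma_0}\ \min_{\sigma\text{ proper}}\ \Pr\nolimits_u^\sigma(\mathbf F^{\le k}\beta).$$
Then $\mathcal P\models\mathbf P_{>b}[\mathbf F^{\le k}\beta]$ iff $V>b$. Define $V^{\rm rec}$ in the same way over recall policies.

**Definition 2.** Let $0\le a\le b<1$ be rational. In the problem $\mathrm{Gap}(a,b)$ we are given $\mathcal P,\beta,k$, with the promise that $V\le a$ or $V>b$, and must decide whether $V>b$.

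For $a=b$ the promise always holds, and the problem is exact verification.

## 4 Hardness

Table 2 gives the complexity of $\mathrm{Gap}(a,b)$ for finite clocked programs. This section proves the lower bounds in rows 1 and 2.

| # | Agent's beliefs | Gap | Complexity |
|---|---|---|---|
| 1 | $\mu$-correct | $b-a<\theta$ | co-2NEXPTIME-complete |
| 2 | initial state known, likelihoods off by at most $\eta>0$ | $a>0$ | co-2NEXPTIME-complete |
| 3 | $\mu$-correct | $b-a\ge\theta$ | EXPSPACE-complete |

*Table 2: Complexity of bounded verification, where $\theta=(1-\mu)/\mu$.*

**Theorem 1.** *Let $0<\mu<1$ and $0\le a\le b<1$ be rationals with $b-a<(1-\mu)/\mu$. There is a fixed finite, clocked, $\mu$-correct program for which $\mathrm{Gap}(a,b)$, with input $\beta$ and $k$, is co-2NEXPTIME-hard under polynomial-time reductions. The program has one fluent and a context-free SSA.*

The proof has three parts. We first let the KB simulate a machine that moves a hidden marker along a row of cells. We then make each move depend on passing a check of a doubly exponentially long proof. Finally, we show that a correct proof carries the marker a long way, while without one it stays near its starting cell.

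### 4.1 A Machine Inside the Knowledge Base

**Definition 3.** A *marker machine* has a finite set $Q$ of control states, $d$ stacks over $\{1,2\}$, a fair coin, and a marker in one of the cells $1,\dots,N$. It starts in state $q_{\rm in}$ with empty stacks and with the marker uniform on $\{1,\dots,m\}$, for some $m\le N$. The coin is tossed at the start and after every instruction.

There are finitely many *instructions*. Each has a guard on the control state, the coin, and the top symbols or emptiness of the stacks. On each stack it pushes a symbol, pops the symbol named in its guard, or does nothing. There are two kinds:

- A *move* applies a fixed permutation, possibly the identity, to the marker's cell and enters a fixed control state.
- An *inspection* enters a control state determined by the marker's cell, and then puts the marker in a uniformly random cell.

The *view* consists of the number $t$ of instructions executed, the control state, the coin, and the stack contents. Every view must enable some instruction. A *strategy* maps views to enabled instructions.

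**Lemma 1.** *For every marker machine there is a finite, clocked, $(m/N)$-correct belief program, with one fluent and a context-free SSA, that simulates it in the following sense. The KB after $2t+2$ steps and the view after $t$ instructions determine each other. Proper policies correspond to strategies and induce the same distributions on sequences of views.*

*Proof.* Encode a stack $e_1e_2\cdots$, top first, by $\sum_i e_i3^{-i}$. This encoding is injective. The code is $0$ for the empty stack, lies in $[1/3,2/3)$ if the top is $1$, and lies in $[2/3,1)$ if the top is $2$.

Put $D=d+1$. Let $\xi=(\xi_0,\dots,\xi_d)$ consist of $\xi_0=1$ and the stack codes. Pushing $e$ maps $\xi_r$ to $(\xi_r+e\xi_0)/3$, and popping $e$ maps it to $3\xi_r-e\xi_0$. So each instruction acts by $\xi\mapsto A\xi$, for a matrix with entries of absolute value at most $3$.

Following an idea of Turakainen (1969), we turn these maps into stochastic ones. Let $\lambda=1/(3D)$. On $R=\{0,\dots,d\}\times\{\pm1\}$, define a distribution and a stochastic matrix by
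$$W_t[\xi](r,s)=\frac{1+s\lambda^t\xi_r}{2D},\qquad K_A\big((r,s),(r',s')\big)=\frac{1+ss'A_{r'r}/3}{2D}.$$
Since $\sum_s s\,W_t[\xi](r,s)=\lambda^t\xi_r/D$, we have
$$W_t[\xi]\,K_A=W_{t+1}[A\xi].\tag{1}$$

The fluent $h$ ranges over integer codes for $Q\times\{0,1\}\times\{1,\dots,N\}\times R$ and for two start values $u_0,u_1$. The formula $\Sigma_0$ is $h=u_0$. The prior is $f(u_0)=m/N$ and $f(u_1)=1-m/N$. The actions are as follows.

- The stochastic action *init* sets the control state to $q_{\rm in}$, tosses the coin, and draws the $R$-component from $W_0[(1,0,\dots,0)]$. It places the marker uniformly on $\{1,\dots,m\}$ from $u_0$, and uniformly on the other cells from $u_1$. If $m=N$, we omit $u_1$.
- Each instruction $I$ gives a stochastic action $\varrho_I$. It updates the first three components as the machine does, and independently applies $K_A$ to the fourth.
- The sensing action *look* reveals the control state and the coin.

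Transitions not specified here are never used and may be chosen arbitrarily. A kernel $K$ is expressed by letting outcome $y$ set $h$ to $y$ with likelihood $K(h,y)$. This is the context-free SSA used in Theorem 1 of Liu and Lakemeyer (2022). We take $\Sigma'=\Sigma$ and the program
$$\mathit{init};\ \mathit{look};\ \textbf{while}\ \mathrm{true}\ \textbf{do}\ (\alpha_{I_1}?;\varrho_{I_1}\mid\cdots\mid\alpha_{I_p}?;\varrho_{I_p});\ \mathit{look}\ \textbf{endWhile},$$
where the test $\alpha_I$, given below, expresses the guard of $I$.

We claim that after $2t+2$ steps the KB is the product
$$(\text{point mass on control state and coin})\otimes(\text{uniform on all }N\text{ cells})\otimes W_t[\xi].\tag{2}$$
For $t=0$ this follows from the choice of $f$. A move preserves the uniform distribution on cells. An inspection redraws the cell independently of the new control state. By (1), the last factor is updated correctly. Finally, *look* conditions only on the first two components, which are independent of the others. This proves the claim.

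Let $\Delta_r$ be the degree of belief that the $R$-component is $(r,+1)$, minus the degree of belief that it is $(r,-1)$. Then
$$\Delta_0=\lambda^t/D,\qquad \Delta_r=\xi_r\Delta_0.\tag{3}$$
Hence the KB (2) and the view determine each other. Each guard becomes a Boolean combination $\alpha_I$ of linear inequalities. For instance, "the top of stack $r$ is $2$" is $3\Delta_r\ge2\Delta_0$.

The initial KB is the only one supported on the start values. Any later KB determines $t$ by (3), and the coin is known exactly after an even number of steps. The remaining program depends only on the number of steps. So the program is clocked.

In the actual world the start value is $u_0$, so the control state, coin and marker evolve exactly as in the machine. ∎

**Reading the input.** All our machines begin in the same way. In state $q_{\rm in}$, the strategy may push $1$ or $2$ on the first stack, or enter a state $q_{\rm go}$. The machine leaves $q_{\rm go}$ after one instruction and never returns to either state. It eventually idles in one of two states, *hit* or *miss*.

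For $x\in\{1,2\}^*$, let $\beta_x$ say that the control state and coin are known and one of the following holds:

1. the state is $q_{\rm in}$ and $t>|x|$;
2. the state is $q_{\rm go}$ and the first stack differs from $x$;
3. the state is *hit*.

By (3), $\beta_x$ can be written in polynomial time. A run avoids the first two conditions iff it writes exactly $x$ and enters $q_{\rm go}$ at time $|x|+1$. Whether it does so is independent of the marker and of the later coins.

On such runs our machines finish within $T=2^{O(|x|)}$ instructions. We take $k=2T+2$, which has $O(|x|)$ bits. Then $V$ is the least probability of *hit*, over all strategies, for the machine started at $q_{\rm go}$ with input $x$.

### 4.2 Moves That Require a Proof

Fix a 2NEXPTIME-complete language $L\subseteq\{1,2\}^*$. By polynomial padding, we may assume $L\in\mathrm{NTIME}(2^{2^n})$.

**Lemma 2.** *There is a constant $\gamma>0$ such that, for every transposition $\tau$ of two cells, some machine routine, called a* round*, has the following properties.*

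1. *Started with $x$ on the first stack and the others empty, it restores these contents. It takes $2^{O(|x|)}$ instructions, and their number depends only on $|x|$.*
2. *It uses no inspection. Either it* succeeds*, with net effect $\tau$ on the marker, or it leaves the marker where it was.*
3. *If $x\in L$, some strategy makes it always succeed.*
4. *If $x\notin L$, then for every strategy and starting time it succeeds with probability at most $1-\gamma$.*

*Proof.* The language $\{x0^{2^{|x|}}:x\in L\}$ is in NEXPTIME. So (PCP) gives a verifier for $L$ that runs in time $2^{O(|x|)}$ and reads $g$ bits. We may assume that the constant $g$ is a power of two.

If a random string admits no accepted tuple of answers, we let the verifier instead compare the first proof bit with one further random bit. This never happens for $x\in L$. Now every random string admits an accepted tuple, and for $x\notin L$ every proof is rejected with probability at least $1/4$.

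The round adapts the two-prover consistency check of Fortnow, Rompel, and Sipser (1994).

1. Draw the verifier's random string. Compute the queried addresses $y_1,\dots,y_g$, and store the set of accepted tuples in the control state.
2. Let the strategy choose an accepted tuple $(v_1,\dots,v_g)$.
3. Draw $j\in\{1,\dots,g\}$ with fresh coins. Apply $\tau^{1-v_j}$ to the marker.
4. Erase everything except $x$ and $y_j$, and enter a fixed control state.
5. Let the strategy choose a bit $v$. Apply $\tau^v$ to the marker and erase $y_j$.

The only choices are in steps 2 and 5. The net effect is $\tau$ if $v=v_j$, and the identity otherwise.

Each step can be given a duration that depends only on $|x|$. Pad random strings and addresses to fixed lengths, and use pairs of stacks as tapes. For each deterministic computation, mark off a sufficiently long stretch of tape, simulate every computation step by a complete sweep, and always perform the maximal number of sweeps. A last sweep erases the working space. The overhead is polynomial.

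If $x\in L$, the strategy answers according to a fixed correct proof. The addresses it needs are in its view, and the round always succeeds.

Suppose $x\notin L$, and fix the strategy and the starting time. The view at the choice in step 5 depends only on $y_j$ and the current coin. That coin is independent of everything before it. Conditioned on its value, the strategy's answers in step 5 form a fixed proof. With probability at least $1/4$, the tuple this proof gives at $y_1,\dots,y_g$ is rejected, and hence differs from the tuple chosen in step 2. The index $j$ then finds a difference with probability at least $1/g$. So $\gamma=1/(4g)$ works. ∎

### 4.3 Transport of the Marker

The next lemma shows that a small chance of failure in each swap prevents the marker from travelling far. Its proof uses the exponential-weight method of Davies (1987).

**Lemma 3.** *Let $0<\gamma\le1$. Consider at most $N$ layers, each consisting of disjoint transpositions of adjacent cells in $\{1,\dots,N\}$. Suppose the transpositions are carried out independently, each with its own probability $p\le1-\gamma$. Then a marker starting in cell $i$ ends in cell $j$ with probability at most*
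$$e^{2/\gamma}\,e^{-|i-j|/\sqrt N}.$$

*Proof.* Let $\alpha=\pm1/\sqrt N$ and $E=\mathrm{diag}(e^{\alpha},e^{2\alpha},\dots,e^{N\alpha})$. If $P$ is the transition matrix of one layer, then $E^{-1}PE$ is block diagonal. Its blocks are $(1)$ or have the form
$$\begin{pmatrix}1-p&pe^{\alpha}\\pe^{-\alpha}&1-p\end{pmatrix}
=p\cosh\alpha\begin{pmatrix}0&1\\1&0\end{pmatrix}
+\begin{pmatrix}1-p&p\sinh\alpha\\-p\sinh\alpha&1-p\end{pmatrix}.$$
The last matrix is a multiple of a rotation. So the Euclidean operator norm of the block is at most
$$p\cosh\alpha+\sqrt{(1-p)^2+p^2\sinh^2\alpha}\ \le\ \cosh\alpha+\frac{\sinh^2\alpha}{2\gamma}\ \le\ 1+\frac{2\alpha^2}{\gamma}.$$
Here we used $1-p\ge\gamma$, together with $\cosh\alpha\le1+\alpha^2$ and $\sinh^2\alpha\le2\alpha^2$ for $|\alpha|\le1$.

Let $M$ be the product of the layer matrices. Then $\|E^{-1}ME\|\le e^{2/\gamma}$, so $M_{ij}e^{\alpha(j-i)}\le e^{2/\gamma}$. Choosing $\alpha$ with the sign of $j-i$ gives the claim. ∎

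*Proof of Theorem 1.* By assumption, $b<\min(1,a+\theta)$. Choose $\varepsilon>0$ with $b<\min(1,a+\theta)-2\varepsilon$. Then choose $N$ such that $m=\mu N$ and $am$ are integers and
$$\frac1m+N e^{2/\gamma}e^{-\varepsilon\mu\sqrt N}\le\varepsilon.\tag{4}$$
Put $\ell=N-m=\theta m$.

After reading its input, the machine plays one round for each pair $(i,j)$ with $1\le i\le m$ and $1\le j\le\ell$. This round transposes the cells $m-i+j$ and $m-i+j+1$, and belongs to layer $i+j-1$. The $N-1$ layers are played in order. Within a layer, the numbers $m-i+j$ are distinct and have the same parity, so the transpositions are disjoint.

The machine then inspects the marker. It enters *hit* if the cell is at most $\ell+am=(a+\theta)m$, and *miss* otherwise. This machine does not depend on $x$, and Lemma 1 turns it into a $\mu$-correct program.

*Suppose $x\in L$.* Some strategy makes all rounds succeed. Consider a marker starting in cell $m-i+1$.

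- Layers before layer $i$ touch only cells numbered at least $m-i+2$, and do not move it.
- The rounds $(i,1),\dots,(i,\ell)$ carry it to cell $N-i+1$.
- Later layers touch only cells numbered at most $N-i$.

So the marker ends uniformly distributed on $\{\ell+1,\dots,N\}$. The probability of *hit* is $a$, and $V\le a$.

*Suppose $x\notin L$,* and fix any strategy. Each round starts at a fixed time, in a fixed control state, with fixed stacks. Its success is therefore a function of the coins in its own views. Hence the successes are independent of one another and of the marker's initial cell. By Lemma 2, each has probability at most $1-\gamma$.

By Lemma 3, the marker ends more than $\varepsilon m$ cells from its start with probability at most $Ne^{2/\gamma}e^{-\varepsilon\mu\sqrt N}$. It starts in a cell numbered at most $(a+\theta-\varepsilon)m$ with probability at least $\min(1,a+\theta)-\varepsilon-1/m$. By (4), the probability of *hit* is at least $\min(1,a+\theta)-2\varepsilon>b$.

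Thus $V>b$, and we have reduced the complement of $L$ to $\mathrm{Gap}(a,b)$. ∎

### 4.4 Slightly Wrong Action Theories

In Theorem 1, a small error in the prior gives hardness only for narrow gaps. A small error in the likelihoods can be exploited repeatedly, and gives hardness for arbitrarily wide ones.

**Theorem 2.** *Let $0<\eta<1/2$ and $0<a\le b<1$ be rational. There is a fixed finite clocked program with one fluent for which $\mathrm{Gap}(a,b)$ is co-2NEXPTIME-hard, although the agent knows the initial state, $\Sigma$ and $\Sigma'$ have the same SSA, and their likelihoods differ by at most $\eta$.*

*Proof.* Take $N=m=2$, and let $\Sigma'$ be the BAT of Lemma 1. In $\Sigma$, an inspection puts the marker in cell 1 with probability $1/2+\eta$ instead of $1/2$. The KBs depend only on $\Sigma'$ and the observations, so proper policies still correspond to strategies.

After reading its input, the machine performs one inspection and ignores the result. It then repeats the following $J$ times: play a round for the transposition of the two cells, inspect the marker, and score a point if it is in cell 2. The score is kept in the control state, using a separate copy of the round for each repetition and score. The machine enters *hit* iff the final score is less than $J(1/2+\eta-\eta\gamma)$.

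Given the views before a round, its success is independent of the freshly placed marker. If the round succeeds with probability $p$, a point is scored with probability $1/2-\eta+2\eta p$. For $x\in L$, some strategy makes this $1/2+\eta$ in every repetition. For $x\notin L$, it is at most $1/2+\eta-2\eta\gamma$, whatever happened earlier.

Comparison with binomial variables and Hoeffding's inequality give $V\le e^{-2J\eta^2\gamma^2}$ in the first case and $V\ge1-e^{-2J\eta^2\gamma^2}$ in the second. Choose the constant $J$ with $e^{-2J\eta^2\gamma^2}<\min(a,1-b)$. ∎

## 5 Upper Bounds and an Easier Case

We first show that infinite domains, quantified beliefs and arbitrary false action theories add nothing to the complexity found above.

**Theorem 3.** *Under the conventions of Sections 2.1 and 3.1, bounded verification is co-2NEXPTIME-complete.*

*Proof.* Hardness follows from Theorem 1. For membership, let $n$ be the input length, so that $k\le2^n$. There are doubly exponentially many histories of length at most $k$.

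Every use of (QE) below involves $2^{O(n)}$ variables, and so raises sizes to a power $2^{O(n)}$. These uses are nested to depth $O(n)$. All sizes and running times therefore stay within $2^{2^{\mathrm{poly}(n)}}$. We begin by eliminating the quantifiers from $\Sigma_0$ and from the formulas defining successor states and likelihood cases.

*Initial states.* For a history $z$ and a likelihood condition $\phi$, the statement "starting from $u$, $\phi$ holds after $z$" is an existential formula, with variables for the intermediate states. Eliminate these variables, for all $z$ and $\phi$. List the sign vectors realized by the resulting polynomials in $u$ together with those of $\Sigma_0$. Each sign vector determines whether $u\models\Sigma_0$, and fixes the actual likelihood of every history.

*Knowledge bases.* Every support point of a KB is the result, under $\Sigma'$, of some history applied to a support point of $f$. It is thus defined by an existential formula with $2^{O(n)}$ variables. By (QE), we can decide which likelihood cases apply along that history, and whether two such points are equal. Weights are normalized sums of products of the given rationals. So we can compute and compare all KBs.

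*Subjective formulas.* For each KB, convert the subformulas of the tests and the property, from the inside out, to quantifier-free formulas in their free variables and the fluents. Quantifiers are handled by (QE).

Consider $\boldsymbol B(\alpha:r)$, with $\alpha$ already converted. For each support point $p$, use (QE) to obtain a quantifier-free formula $\alpha_p$ saying that $\alpha$ holds at $p$. List the sign vectors of the polynomials in all the $\alpha_p$. On each sign vector, the total weight $w$ of the points satisfying $\alpha$ is a known rational. The disjunction of the formulas "these signs hold and $r=w$" is equivalent to $\boldsymbol B(\alpha:r)$.

We now know the tree of configurations to depth $k$, with its KBs and truth values. This decides purely subjective properties. To refute $\mathbf P_I[\Psi]$, guess a sign vector satisfying $\Sigma_0$ and a policy on the tree. Check that the policy is proper, compute the probability of $\Psi$ exactly, and check that it lies outside $I$. This takes non-deterministic doubly exponential time. ∎

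For the easier case, we use the agent's own estimate of the least probability:
$$U=\min_{\sigma}\sum_u f(u)\Pr\nolimits_u^\sigma(\mathbf F^{\le k}\beta).$$
Here $\sigma$ ranges over recall policies defined on all histories that the agent considers possible.

**Lemma 4.** *For finite, clocked, $\mu$-correct programs, $U$ is computable in exponential space, and*
$$U/\mu-\theta\ \le\ V^{\rm rec}\ \le\ V\ \le\ U/\mu.$$

*Proof.* Since $\Sigma=\Sigma'$, the KB is the conditional distribution of the state, given the observations, when the initial state is drawn from $f$. So $U$ is obtained by backward induction over triples of KB, remaining program, and step count.

The value of a triple is $1$ if the KB satisfies $\beta$. Otherwise, it is $0$ at step $k$, and at earlier steps it is the least expected successor value over the executable primitive programs. A minimizing choice depends only on the triple. Since the program is clocked, these choices form a proper policy $\sigma^*$ attaining $U$.

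Evaluate the recursion depth first, using unnormalized beliefs and values. Its depth is at most $k$, and a belief has exponentially many entries. All entries and values have denominators dividing $C^{k+1}$, where $C$ is the product of the denominators in the input. Exponential space therefore suffices, also for evaluating the tests.

For any $u\models\Sigma_0$, we have
$$U\ \ge\ f(u)\Pr\nolimits_u^{\sigma^*}(\mathbf F^{\le k}\beta)\ \ge\ \mu V.$$

Conversely, let $u$ and $\sigma$ attain $V^{\rm rec}$, and extend $\sigma$ to the other observation sequences arbitrarily. A part of the prior of mass $\mu$ contributes $\mu V^{\rm rec}$, and the rest contributes at most $1-\mu$. Hence $U\le\mu V^{\rm rec}+1-\mu$. Finally, $V^{\rm rec}\le V$ because proper policies are recall policies. ∎

**Theorem 4.** *Let $0<\mu\le1$ and $0\le a\le b<1$ be rationals with $b-a\ge(1-\mu)/\mu$. For finite, clocked, $\mu$-correct programs, $\mathrm{Gap}(a,b)$ is EXPSPACE-complete. Hardness holds for a fixed program with one fluent.*

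*Proof.* Apply Lemma 4. If $V>b$, then $U/\mu>b$. If $V\le a$, then $U/\mu\le a+\theta\le b$. So it suffices to compare $U$ with $\mu b$.

For hardness, take an EXPSPACE-complete language $L'\subseteq\{1,2\}^*$ in $\mathrm{SPACE}(2^n)$. By padding and (IP), it has a public-coin proof system running in time $2^{O(|x|)}$, with perfect completeness and soundness error less than $1-b$.

Use a marker machine with $N=m=1$. It runs the verifier, keeps the whole transcript on its stacks, and lets the strategy supply the prover's bits. It enters *hit* iff the verifier rejects. The resulting program is $1$-correct, and hence $\mu$-correct.

If $x\in L'$, the honest prover is a function of the view, so $V=0$. If $x\notin L'$, every strategy acts as a possibly randomized prover, so $V>b$. The claim follows because EXPSPACE is closed under complement. ∎

Theorems 1–4 establish Table 2. They also determine how far verification against recall policies can deviate from verification against proper ones.

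**Corollary 1.** *Over finite, clocked, $\mu$-correct programs and properties $\mathbf F^{\le k}\beta$,*
$$\sup\,(V-V^{\rm rec})=\min\{1,(1-\mu)/\mu\}.$$

*Proof.* Lemma 4 gives the upper bound, which settles the case $\mu=1$. For $\mu<1$, use the construction of Theorem 1 with $a=0$, any rational $0\le b<\min(1,\theta)$, and some $x\notin L$. Then $V>b$. A recall policy can repeat $v_j$ in step 5 of every round. All rounds then succeed, so $V^{\rm rec}=0$. ∎

## 6 Related Work

Our starting point is Theorem 3 of Liu and Lakemeyer (2022), whose definitions we follow. A journal version of that paper has since appeared (Liu and Lakemeyer 2025). We know of no earlier tight complexity bound for their decidable case. The sign vectors in our upper bound play the role of their types, which go back to Zarrieß and Claßen (2016). Their procedure ends by model checking finite partially observable Markov decision processes (POMDPs). Corollary 1 shows that the class of policies used in this last step matters, and by how much. Lang and Zanuttini (2015) study the verification of propositional probabilistic knowledge-based programs. There the program represents a policy, so no quantification over policies arises.

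For explicitly given POMDPs with short horizons, optimizing over recall policies is PSPACE-complete (Papadimitriou and Tsitsiklis 1987). Optimizing over memoryless policies is NP-complete, and NEXPTIME-complete for succinct models (Mundhenk et al. 2000). Lusena, Goldsmith, and Mundhenk (2001) prove inapproximability results. The use of forgetting or decentralization to force consistent answers is also familiar from Koller and Megiddo (1992) and Bernstein et al. (2002). These are the closest precedents for Lemma 2. In those settings, decision makers lack a sufficient statistic for the history. In Theorem 1 the agent holds its exact Bayesian posterior, computed from the correct dynamics, and only its prior is imperfect. This limits how much can be hidden from it, and the transport construction is what attains the limit.

Lemma 4 rests on the classical sufficiency of beliefs (Åström 1965). Its inequalities are an elementary robustness estimate in the spirit of work on incorrect priors (Kara and Yüksel 2019). What is new is that the estimate is optimal, both numerically and computationally. Recent work on multi-environment POMDPs (Brice et al. 2026; Bovy et al. 2026) also studies finite-horizon problems with an unknown initial state or environment. It seeks one policy for all environments, whereas our problem quantifies over KB-based policies separately in each actual world.

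## 7 Conclusion

We have shown that bounded verification of belief programs, with rational data and binary step bounds, is co-2NEXPTIME-complete. For finite clocked programs with a correct action theory, the agent's own estimate confines the true value to an interval of length $(1-\mu)/\mu$. No exponential-space method resolves any narrower fixed gap unless EXPSPACE equals 2NEXPTIME. If the likelihoods may be slightly wrong, even gaps of width close to one are hard.

Two questions remain. Our fixed programs have large domains, and it would be interesting to know how few states suffice. They also compare degrees of belief that differ by very small amounts. We do not know the complexity when every test is guaranteed to hold or fail by a fixed margin.
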